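# The Price of Posterior Drift in In-Context Retrieval: Sharp Rates and the Limits of Nearest Neighbors

Claude

*Autonomous unpublished manuscript*

## Abstract

Suppose the labels in a retrieval corpus are unreliable on a region of target mass $\varepsilon$. Zhu et al. (2026) bound the resulting bias of in-context retrieval by $\varepsilon$. We determine the exact order of this bias for regular marginals and Hölder posteriors with fixed constants. It is $\varepsilon^{1+\gamma}$, where
$$\gamma=\max\Big\{\frac{\alpha^2}{1+\alpha-\alpha\beta},\ \min\{\alpha,\alpha_P\}\Big\},$$
$\alpha$ and $\alpha_P$ measure target and source smoothness, and $\beta$ is the margin exponent. When the first entry is the larger one, retrieving the nearest neighbors from a large corpus is polynomially suboptimal, whatever learner reads the context. We also find the minimax excess risk jointly in context size, corpus size and drift, up to logarithms. A two-hop retriever attains it.

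## 1 Introduction

In in-context retrieval (ICR), a learner labels a query after reading $n$ demonstrations, selected for that query from a corpus of size $m$. Zhu et al. (2026) model the corpus by a source distribution $P$ and the query by a target distribution $Q$. If the source is unreliable on target mass $\varepsilon$, they show that a vote over the $n$ nearest neighbors has excess risk at most
$$\varepsilon+C\max\{(n/m)^{\alpha_P},\,n^{-1/2}\}^{1+\beta}.$$
They also give a lower bound of $\varepsilon/2$.

Smoothness enters only the second term of this bound, but it should also matter for the first. An unreliable region is small, so it has reliable surroundings, and a smooth target cannot differ much between the two. We therefore ask: *how much of the drift can be repaired from the source alone, and which demonstrations are needed to repair it?*

We answer this for Hölder posteriors, with three findings.

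First, the *irreducible bias* is of order $\varepsilon^{1+\gamma}$, with two phase transitions in the smoothness of the source.

Second, *repair is nonlocal*. A small island of negative source labels may be genuine, or it may be caused by drift. For rough sources, the optimal rule erases the island only if there is little other negative mass in a region polynomially larger than the island. The nearest neighbors in a large corpus do not see this region.

Third, *drift interacts with both sample sizes*. The minimax rate has five terms. One couples $\varepsilon$ with $m$, and another couples $\varepsilon$ with $n$.

## 2 Related work

**In-context retrieval.** Li et al. (2024) and Guo et al. (2025) analyze retrieval in Gaussian linear models. Our starting point is the nonparametric framework of Zhu et al. (2026), which builds on the nearest-neighbor analysis of Chaudhuri and Dasgupta (2014).

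**Posterior drift and label noise.** Without smoothness, Im and Grigas (2023) and Zhu et al. (2024) show that ignoring the noise is nearly minimax optimal. We identify exactly when this remains true of the bias under Hölder smoothness. Cai and Wei (2021) and Liu et al. (2020) give minimax rates when the two Bayes classifiers agree, and our drift-free corpus term is a rate of this known type. Fan et al. (2025) allow disagreement. They assume a bound on the margin-weighted mass of the unreliable region, and use target labels to correct the source. We have no target labels and bound only the unweighted mass.

**Robust nonparametric estimation.** Smoothness is known to limit the effect of corrupted responses in regression (Du et al., 2018; Zhao and Wan, 2023; Moradi et al., 2025). There, clean responses reveal the function being estimated. Here, even reliable source labels reveal only the sign of the target signal and an upper bound on its size.

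**Techniques we borrow.** Removing small components is a standard way to denoise images (Coupier et al., 2005). Local averaging followed by a robust filter appears in Arias-Castro and Donoho (2009). For test-time attacks, Zhang et al. (2026) use an erase-or-retain dichotomy over as many cells as the margin condition permits. Our island construction has a similar form, although their cost of retaining is susceptibility to perturbation and ours comes from non-identifiability. One of our lower bounds uses moment matching, as in Lepski et al. (1999) and, for contamination, Carpentier et al. (2021).

## 3 A minimax framework for in-context retrieval

### 3.1 The Hölder CSPD class

Features lie in $[0,1]^d$ with the sup-norm, and labels lie in $\{-1,1\}$. Write $g_P(x)=\mathbb E_P[Y\mid X=x]$, and define $g_Q$ likewise. The target excess risk of a classifier $f$ is
$$\mathcal E_Q(f)=\int |g_Q|\,\mathbf 1\{fg_Q<0\}\,dQ_X,$$
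and $\mathcal E_P(f)$ is defined in the same way. The *drift region*
$$\mathcal B=\{x: g_P(x)g_Q(x)<\kappa\, g_Q(x)^2\}$$
is the set on which the relative signal strength of Zhu et al. (2024) is below $\kappa>0$. Given a support $\Omega$, we index balls by volume:
$$U(x,v)=\{z\in\Omega:\|z-x\|\le v^{1/d}\}.$$

The following is the Hölder case of the covariate shift with posterior drift (CSPD) class of Zhu et al. (2026).

**Definition 1 (Hölder CSPD class).** $\mathcal H(\varepsilon)$ is the set of pairs $(P,Q)$ with the following properties.

- *Marginals.* $P_X$ and $Q_X$ have a common support $\Omega$, and $\lambda^{-1}\le dQ_X/dP_X\le\lambda$. Also $v/A\le P_X(U(x,v))\le Av$ for $x\in\Omega$ and $0<v\le1$.
- *Smoothness.* For $x,z\in\Omega$, $|g_Q(x)-g_Q(z)|\le L\|x-z\|^{\alpha d}$ and $|g_P(x)-g_P(z)|\le L\|x-z\|^{\alpha_Pd}$.
- *Margin.* $Q_X(|g_Q|<t)\le C_\beta t^\beta$ for all $t>0$.
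- *Drift.* $Q_X(\mathcal B)\le\varepsilon$.

Throughout, $\alpha,\alpha_P\in(0,1/d]$, $\beta\ge0$ and $\alpha\beta\le1$. The excluded case $\alpha\beta>1$ is degenerate, since it forces $|g_Q|$ to be bounded away from zero. We take $L,\lambda\ge1$, $A\ge8^d$, and $C_\beta$ above a constant depending only on $(d,\alpha,\alpha_P,\beta,\kappa)$. The constants $c,C$, and those hidden in $\lesssim$ and $\asymp$, depend on these parameters but never on $(m,n,\varepsilon)$.

### 3.2 Retrieval schemes

The corpus consists of $m$ independent draws from $P$. A *retriever* sees the query and the corpus features, and selects at most $n$ indices. A *learner* sees the query and the selected demonstrations with their indices, and outputs a label. Both may randomize.

As in similarity search, the retriever does not read labels. Otherwise it could solve the problem itself, and $n$ would play no role. The minimax excess risk is
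$$\mathcal R(m,n,\varepsilon)=\inf_{\text{retriever, learner}}\ \sup_{(P,Q)\in\mathcal H(\varepsilon)}\mathbb E\,\mathcal E_Q(\hat f).$$

### 3.3 Connection to the linear lower bound

Zhu et al. (2026) assume smoothness of ball averages, which Definition 1 implies with the same exponents. Their upper bound therefore applies to $\mathcal H(\varepsilon)$. Their lower bound does not: it uses two atoms, and its smoothness constant grows at least like $\varepsilon^{-\alpha}$.

Fixing the constants in the averaged condition would not be enough for our results. Put masses $\frac{1-\varepsilon}2,\varepsilon,\frac{1-\varepsilon}2$ at $-1,0,1$, with $\varepsilon\le\frac12$ and $\kappa=1$. Let $g_P(x)=x$, and let $g_Q$ take the values $-\frac12,\frac\sigma8,\frac12+\frac\sigma4$ for an unknown sign $\sigma$. Every ball average around $0$ equals the value at $0$, and every ball around $\pm1$ has mass at least $\frac14$. So averaged smoothness holds with a fixed constant, yet the bias is at least $\varepsilon/16$. The gain below comes from pointwise smoothness.

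## 4 Performance guarantees for in-context retrieval

We first find the bias that remains with unlimited data, and then treat finite $m$ and $n$. Let $\varepsilon\in(0,1]$ and put
$$q=1-\alpha\beta,\qquad \alpha_*=\frac{\alpha^2}{\alpha+q}\le\alpha,\qquad \gamma=\max\{\alpha_*,\ \alpha\wedge\alpha_P\}.$$

### 4.1 The irreducible bias

Smoothness already helps a learner that simply fits the source.

**Lemma 1 (Superlinear risk transfer).** *Let $(P,Q)\in\mathcal H(\varepsilon)$. At each $x\in\Omega$, either $g_Pg_Q\ge\frac\kappa2g_Q^2$, or $x\in\mathcal B$ and $|g_Q|\le C\varepsilon^{\alpha\wedge\alpha_P}$. Hence every classifier $f$ satisfies*
$$\mathcal E_Q(f)\le C\varepsilon^{1+(\alpha\wedge\alpha_P)}+\frac{2\lambda}{\kappa}\,\mathcal E_P(f).$$

The proof is in Appendix B.1. This gain disappears as $\alpha_P\to0$, but the optimal gain does not.

**Theorem 1 (Price of posterior drift).**
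$$\inf_{m\ge n\ge1}\mathcal R(m,n,\varepsilon)\asymp\varepsilon^{1+\gamma}=\begin{cases}\varepsilon^{1+\alpha},&\alpha_P\ge\alpha,\\ \varepsilon^{1+\alpha_P},&\alpha_*\le\alpha_P\le\alpha,\\ \varepsilon^{1+\alpha_*},&\alpha_P\le\alpha_*.\end{cases}$$
*The lower bound holds even if $P$ is known.*

The proof is in Appendices B.2 and B.4. To see where $\alpha_*$ comes from, consider a positive source with negative islands of mass $\varepsilon$, one in each block of mass $w$. The margin condition allows about $w^{-q}$ such blocks.

- If all the islands are genuine, erasing them costs $\varepsilon^{1+\alpha}w^{-q}$.
- If one is caused by drift, the target signal on it can be as large as $w^\alpha$, so keeping it costs $\varepsilon w^\alpha$.

The two costs agree when $w^\alpha=\varepsilon^{\alpha_*}$.

**Proposition 1 (Limits of standard ICR).** *The worst-case excess risk over $\mathcal H(\varepsilon)$ is at least $c\,\varepsilon^{1+(\alpha\wedge\alpha_P)}$ in each of the following cases:*

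1. *for every learner, if the retriever returns the $n$ nearest neighbors and $m\ge2^{d+3}n/\varepsilon$;*
2. *in the limit inferior, for every sequence of schemes whose expected excess risk tends to zero at each pair in $\mathcal H(0)$.*

The proof is in Appendix B.6. Thus ignoring the drift gives the optimal order of bias if and only if $\alpha_P\ge\alpha_*$. Below this threshold, an optimal scheme must retrieve differently from a large corpus, and it must give up consistency in the absence of drift.

### 4.2 Finite sample analysis

Our scheme retrieves in two hops. It first selects a sparse set of *anchors* in a wide ball around the query, and then selects neighbors of each anchor to estimate $g_P$ there. If nearly all anchors clearly favor one label, the learner returns that label. Otherwise it takes a local vote in which strong source signals are clipped. Appendix A gives the details.

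Let $\bar\alpha=\alpha\vee\alpha_P$, and define
$$H=m^{-\frac{\alpha_P}{2\alpha_P+1}},\qquad K=\big(\varepsilon^{\alpha-q}n^{-q}\big)^{\frac1{1+2q}}.$$

**Theorem 2 (Minimax rate of ICR).** *Suppose also that $\alpha_P\beta\le1$. Let*
$$\Psi=\underbrace{n^{-\frac{1+\beta}2}}_{\Psi_1}+\underbrace{m^{-\frac{\bar\alpha(1+\beta)}{2\bar\alpha+1}}}_{\Psi_2}+\underbrace{\varepsilon^{1+\gamma}}_{\Psi_3}+\underbrace{\min\{\varepsilon H,H^{1+\beta}\}}_{\Psi_4}+\underbrace{\varepsilon\min\{\varepsilon^{\alpha_P},K\}}_{\Psi_5}.$$
*For all $m\ge n\ge2$,*
$$(\log n)^{-2(1+\beta)}\,\Psi\ \lesssim\ \mathcal R(m,n,\varepsilon)\ \lesssim\ (\log n)^{1+\beta}\,\Psi.$$

The proof is in Appendices B.2–B.5. The following cases show the roles of the terms.

- **Smooth source** ($\alpha_P\ge\alpha$). Here $\Psi\asymp\Psi_1+\Psi_2+\Psi_3$, and a local vote is optimal up to logarithms.
- **Drift that the corpus cannot resolve** ($\Psi_4$). Spikes of height $H$ cannot be detected individually, but together they can cancel a weaker genuine signal. For $d=\alpha=\beta=1$, $\alpha_P=\frac14$ and $n=m$, we get $\Psi\asymp\varepsilon m^{-1/6}$ throughout $m^{-1/2}\le\varepsilon\le m^{-1/6}$.
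- **Drift that the context cannot check** ($\Psi_5$). A short context has no room to look for the other islands. For $d=4$, $\alpha=\frac14$, $\alpha_P=\frac1{16}$, $\beta=2$, $n\asymp\varepsilon^{-3/4}$ and large $m$, we get $\Psi\asymp\varepsilon^{17/16}$. This exceeds both $\Psi_1\asymp\varepsilon^{9/8}$ and $\Psi_3=\varepsilon^{13/12}$.

## 5 Conclusions & Limitations

For Hölder posteriors, drift on mass $\varepsilon$ costs $\varepsilon^{1+\gamma}$. When the source is rough, reaching this cost requires demonstrations from well beyond the query's nearest neighbors. This gives a statistical reason to diversify retrieval.

Theorem 1 is sharp up to constants, while Theorem 2 leaves a logarithmic gap. We assume a common support and Hölder exponents at most one. Our scheme uses the class parameters, including a bound on $\varepsilon$. We make no claim that pretrained models implement the optimal learner.

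## References

- Arias-Castro, E. and Donoho, D. (2009). Does median filtering truly preserve edges better than linear filtering? *Ann. Statist.*
- Audibert, J.-Y. and Tsybakov, A. (2007). Fast learning rates for plug-in classifiers. *Ann. Statist.*
- Cai, T. and Wei, H. (2021). Transfer learning for nonparametric classification: minimax rate and adaptive classifier. *Ann. Statist.*
- Carpentier, A., Delattre, S., Roquain, E. and Verzelen, N. (2021). Estimating minimum effect with outlier selection. *Ann. Statist.*
- Chaudhuri, K. and Dasgupta, S. (2014). Rates of convergence for nearest neighbor classification. *NeurIPS.*
- Coupier, D., Desolneux, A. and Ycart, B. (2005). Image denoising by statistical area thresholding. *J. Math. Imaging Vision.*
- Du, S., Wang, Y., Balakrishnan, S., Ravikumar, P. and Singh, A. (2018). Robust nonparametric regression under Huber's ε-contamination model. arXiv:1805.10406.
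- Fan, J., Gao, C. and Klusowski, J. (2025). Robust transfer learning with unreliable source data. *Ann. Statist.*
- Guo, Y. et al. (2025). Retrieval-augmented generation as noisy in-context learning: a unified theory and risk bounds. Preprint.
- Im, H. and Grigas, P. (2023). Binary classification with instance and label dependent label noise. arXiv:2306.03402.
- Lepski, O., Nemirovski, A. and Spokoiny, V. (1999). On estimation of the $L_r$ norm of a regression function. *Probab. Theory Related Fields.*
- Li, Y., Rawat, A. and Oymak, S. (2024). Fine-grained analysis of in-context linear estimation. *NeurIPS.*
- Liu, R., Li, K. and Shang, Z. (2020). A computationally efficient classification algorithm in posterior drift model. arXiv:2011.04147.
- Moradi, P., Akbarinodehi, H. and Maddah-Ali, M. (2025). Adversarial robustness of nonparametric regression. *NeurIPS.*
- Zhang, Y., Peng, J. and Yang, Y. (2026). Nonparametric classification under adversarial attacks. arXiv:2611.19347.
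- Zhao, P. and Wan, Z. (2023). Robust nonparametric regression under poisoning attack. arXiv:2305.16771.
- Zhu, Y., Zhang, J., Gangrade, A. and Scott, C. (2024). Label noise: ignorance is bliss. *NeurIPS.*
- Zhu, Y., Deng, N., Li, Y., Shi, N. and Scott, C. (2026). Retrieval-based in-context learning: a domain adaptation framework. arXiv:2610.05717.

# Appendix

Write $a=\alpha$, $b=\alpha_P$ and $\mu=P_X$. Then $\mu(\mathcal B)\le\lambda\varepsilon$ and $\mu(|g_Q|\le t)\lesssim t^\beta$. On $U(x,v)$, the functions $g_Q$ and $g_P$ differ from their values at $x$ by at most $Lv^a$ and $Lv^b$, respectively.

## A Risk of two-hop retrieval

Assume that $n$ exceeds a large constant, and let $\Lambda=8(2+\beta)\log n$. For a binomial variable $S$, Markov's inequality applied to $e^{\pm S}$ gives
$$\tfrac12\mathbb ES-\Lambda\le S\le2\mathbb ES+\Lambda\quad\text{with probability at least }1-2e^{-\Lambda}.\tag{1}$$
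Split the corpus into a *reference half* and a *voting half*, each of size $\lfloor m/2\rfloor$.

**Probes.** Fix a resolution $D$ with $C_1\Lambda H\le D\le1$, where $C_1$ is a large constant. Put
$$u=(D/2L)^{1/b},\qquad \ell=\lceil\Lambda/D^2\rceil.$$
The *probe* $\hat g(z)$ is the mean label of the first $\ell$ reference points in $U(z,u)$, or zero if there are fewer than $\ell$.

Since $mH^{2+1/b}=1$, (1) supplies these $\ell$ points when $C_1$ is large. The bias of the probe is at most $D/2$. By Hoeffding's inequality, for each fixed $z\in\Omega$,
$$\mathbb P(|\hat g(z)-g_P(z)|>D)\le4e^{-\Lambda/8}=4n^{-2-\beta}.\tag{2}$$

**The scheme.** Suppose $\varepsilon\ge\varepsilon_0:=m^{-(1+a)/(2a+1)}$. Choose $w\in[\varepsilon,1]$ and
$$D\ge C_1\max\big\{w^a,\ \Lambda\sqrt{w/(\varepsilon n)},\ \Lambda H\big\}.\tag{3}$$
Set $C_2=2A(8\lambda+4)$ and
$$W=C_2w,\qquad\tau=(4\lambda+1)\Lambda,\qquad v=\min\Big\{\frac{n}{2^{d+3}Am},\ m^{-\frac1{2a+1}}\Big\},\qquad t=(mv)^{-1/2}.$$
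Then $v^a\le t\asymp n^{-1/2}+m^{-a/(2a+1)}$. For large $C_1$ we have $LW^a\le D$, so $W\le1$ whenever $D\le1$. Because $m\ge n$ and $n$ is large, both $mv$ and $m\varepsilon$ exceed any required constant multiple of $\Lambda$.

If $D\le1$, the scheme treats a query $x$ as follows.

1. The *anchors* are those of the first $\lceil\Lambda/\varepsilon\rceil$ points of the voting half that lie in $U(x,W)$. An anchor $z$ *dissents* from a label $y$ if $y\hat g(z)\le2D$. A label is *certified* if at most $\tau$ anchors dissent from it. If exactly one label is certified, return it.
2. Otherwise return the sign of $\sum_iZ_i$. The sum runs over the *voters*, which are the points of the voting half in $U(x,v)$. We set $Z_i=D\operatorname{sign}\hat g(X_i)$ if $u<v$ and $|\hat g(X_i)|>2D$, and $Z_i=Y_i$ in all other cases.

The retriever selects the anchors, the voters, the reference points of the anchors' probes and, if $u<v$, those of the voters' probes. This selection depends only on features, and the learner can recover all roles from features and indices. If more than $n$ points are required, the retriever returns nothing and the learner guesses.

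If $D>1$, the scheme retrieves only the voters and returns the sign of $\sum_iY_i$.

**Lemma 2 (Risk of the scheme).** *Let $\phi(D)=\min\{\varepsilon D,D^{1+\beta}\}$. Uniformly over $\mathcal H(\varepsilon)$,*
$$\mathbb E\,\mathcal E_Q(\hat f)\lesssim(t\sqrt\Lambda)^{1+\beta}+\phi(D)+\varepsilon^{1+a}w^{-q}\,\mathbf 1\{D<2LW^b\}.$$

*Proof.* Assume first that $D\le1$. Fix $x\in\Omega$ with $\delta=|g_Q(x)|>0$, and let $\sigma=\operatorname{sign}g_Q(x)$.

**Step 1: A good event.** We require (1) for each of the boundedly many binomial counts used below.

There are then $O(\Lambda w/\varepsilon)$ anchors. Each costs at most $\ell+1\le3\Lambda/D^2$ demonstrations, so by (3) they cost at most $n/2$ in total. The voters, and their probes when these are used, lie in $U(x,2^dv)$. This ball contains at most $2^{d+1}Amv+\Lambda\le n/2$ corpus points. Hence the context fits.

We also require every probe used to be accurate to within $D$. Given the voting half, the probe locations are fixed, so (2) and a union bound over at most $n$ locations apply.

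Finally, condition on the reference half and on all features. The $Z_i$ are then independent and lie in $[-1,1]$. With $\nu_i$ their conditional means and $N$ the number of voters, we require $|\sum_i(Z_i-\nu_i)|\le\sqrt{2N\Lambda}$.

All the requirements hold together with probability $1-O(n^{-1-\beta})$, and we work on this event. By (1), at most $\tau$ anchors lie in $\mathcal B$, and more than $2\tau$ lie in $U(x,C_2\varepsilon)$. Every anchor dissents from some label, so at most one label is certified.

**Step 2: Strong signals are certified.** Let $C_3=1+4/\kappa$, and suppose $\delta\ge C_3D$. Each anchor outside $\mathcal B$ has $\sigma g_P\ge\kappa(\delta-LW^a)\ge4D$, so it does not dissent from $\sigma$. Thus $\sigma$ is certified. From now on we may assume $\delta<C_3D$.

**Step 3: Wrong certificates are rare.** Suppose $-\sigma$ is certified and $x\notin\mathcal B$, so that $\sigma g_P(x)>0$. Every anchor with $\sigma g_P>0$ dissents from $-\sigma$. This has two consequences.

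First, $\delta\le L(C_2\varepsilon)^a$. Otherwise $\sigma g_Q>0$ on $U(x,C_2\varepsilon)$, and the more than $\tau$ anchors in $U(x,C_2\varepsilon)\setminus\mathcal B$ would all dissent.

Second, by (1), the set $\{z\in U(x,W):\sigma g_P(z)>0\}$ has mass at most $2(\tau+\Lambda)\varepsilon/\Lambda=(8\lambda+4)\varepsilon$.

So $x$ belongs to the deterministic set
$$S_\sigma=\Big\{x\in\Omega:\ |g_Q(x)|\le L(C_2\varepsilon)^a,\ \ \sigma g_P(x)>0,\ \ \mu\big(U(x,W)\cap\{\sigma g_P>0\}\big)\le(8\lambda+4)\varepsilon\Big\}.$$

Take a maximal family of points $x_j\in S_\sigma$ with pairwise distances greater than $W^{1/d}$. The balls $U(x_j,2^{-d}W)$ are disjoint, have mass $\gtrsim W$, and lie in $\{|g_Q|\le2LW^a\}$. By the margin condition, there are $O(W^{a\beta-1})=O(w^{-q})$ of them. The balls $U(x_j,W)$ cover $S_\sigma$, and each meets $S_\sigma$ in mass $O(\varepsilon)$. Therefore
$$\int_{S_{+1}\cup S_{-1}}|g_Q|\,dQ_X\lesssim\varepsilon^{1+a}w^{-q}.\tag{4}$$

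If $D\ge2LW^b$, the situation of this step cannot occur. Indeed, some anchor $z$ does not dissent from $-\sigma$, so $-\sigma g_P(z)>D$. This gives $-\sigma g_P(x)>D/2$, a contradiction.

**Step 4: The clipped vote.** Suppose the vote is used and errs, and that $\delta\ge2Lv^a$. Let $N_{\mathcal B}$ be the number of voters in $\mathcal B$. Each voter outside $\mathcal B$ has $\sigma g_P\ge\kappa\delta/2$. Clipping preserves the sign of $g_P$, so such a voter has $\sigma\nu_i\ge\min\{\kappa\delta/2,D\}\ge c\delta$.

If $u<v$, every voter has $|\nu_i|\le3D$. If $u\ge v$ and some voter lies outside $\mathcal B$, every voter has $\sigma\nu_i\ge-2Lv^b\ge-D$. In both cases, an error implies
$$c\delta(N-N_{\mathcal B})\le3DN_{\mathcal B}+\sqrt{2N\Lambda}.$$
This also holds trivially when $N_{\mathcal B}=N$.

Put $p(x)=\mu(\mathcal B\cap U(x,v))/v$. By (1), $N\gtrsim mv$ and $N_{\mathcal B}\lesssim mv\,p(x)+\Lambda$. Since $\delta<C_3D$ and $\Lambda t^2\le1$, we obtain
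$$\delta\lesssim Dp(x)+t\sqrt\Lambda.$$
The same bound holds when $\delta<2Lv^a$. By Fubini's theorem,
$$\int p\,d\mu=\frac1v\int_{\mathcal B}\mu(U(z,v))\,d\mu(z)\le A\lambda\varepsilon.$$

**Step 5: Integration.** On the good event, an error at $x$ requires $\delta<C_3D$ and one of the following.

- $x\in\mathcal B$, or $\delta\lesssim Dp(x)$. These points contribute $O(\varepsilon D)$. By the margin condition, they also contribute $O(D^{1+\beta})$.
- $\delta\lesssim t\sqrt\Lambda$. These points contribute $O((t\sqrt\Lambda)^{1+\beta})$, which also absorbs the failure probability.
- $D<2LW^b$ and $x\in S_{+1}\cup S_{-1}$. These points are covered by (4).

If $D>1$, Step 4 applies to the unclipped vote with $D$ replaced by $1$. It gives risk $O((t\sqrt\Lambda)^{1+\beta}+\varepsilon)$, and $\varepsilon\le\phi(D)$. ∎

## B Proofs

We use the scales $w_1=\varepsilon^{a/(a+q)}\in[\varepsilon,1]$ and $w_2=(n\varepsilon^{1+2a})^{1/(1+2q)}$. They satisfy
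$$w_1^a=\varepsilon^aw_1^{-q}=\varepsilon^{\alpha_*},\qquad\sqrt{w_2/(\varepsilon n)}=\varepsilon^aw_2^{-q}=K.\tag{5}$$

### B.1 Proof of Lemma 1 (risk transfer)

Let $v=2A\lambda\varepsilon$. The pointwise claim is immediate if $x\notin\mathcal B$ or $v>1$. Otherwise $\mu(U(x,v))>\mu(\mathcal B)$, so $U(x,v)$ contains a point outside $\mathcal B$. Write $\delta=|g_Q(x)|$ and $\sigma=\operatorname{sign}g_Q(x)$. If $\delta>Lv^a$, comparison with that point gives
$$\sigma g_P(x)\ge\kappa(\delta-Lv^a)-Lv^b.$$
The right side is at least $\kappa\delta/2$ once $\delta\ge C\varepsilon^{a\wedge b}$. This proves the pointwise claim.

Points of the second kind contribute at most $C\varepsilon^{1+(a\wedge b)}$ to $\mathcal E_Q(f)$. At points of the first kind, $|g_Q|\mathbf 1\{fg_Q<0\}\le\frac2\kappa|g_P|\mathbf 1\{fg_P<0\}$. Integrating with $dQ_X\le\lambda\,dP_X$ finishes the proof. ∎

### B.2 Upper bounds in Theorems 1 and 2

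Bounded $n$ is absorbed into the constants of Theorem 2, so assume $n$ is large.

**Step 1: A single probe.** Return $\operatorname{sign}\hat g(x)$, with $D=C_1\Lambda(n^{-1/2}+H)$. This uses $\ell\le n$ demonstrations. If the probe is accurate and the prediction is wrong, Lemma 1 shows that either $|g_Q(x)|\le2D/\kappa$, or $x\in\mathcal B$ and $|g_Q(x)|\lesssim\varepsilon^{a\wedge b}$. Hence
$$\mathcal R\lesssim\varepsilon^{1+(a\wedge b)}+D^{1+\beta},\tag{6}$$
which is also trivially true if $D>1$. For $b\ge a$, this is the upper bound of Theorem 2.

**Step 2: Theorem 1.** Fix $\varepsilon$ and let $m=n\to\infty$. In the limit, (6) gives $O(\varepsilon^{1+(a\wedge b)})$. Lemma 2 with $w=w_1$ and $D=C_1w_1^a$ gives $O(\varepsilon^{1+\alpha_*})$, by (5). The smaller of these is $O(\varepsilon^{1+\gamma})$.

**Step 3: Theorem 2 for $b<a$.** We have $\varepsilon_0\le\Psi_2$ because $a\beta\le1$, and each of $\Psi_3,\Psi_4,\Psi_5$ is at most $\varepsilon$. Since $\mathcal R$ is nondecreasing in $\varepsilon$, we may assume $\varepsilon\ge\varepsilon_0$. Note also that $\phi$ is increasing, and that $\phi(sD)\le s^{1+\beta}\phi(D)$ for $s\ge1$.

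Take $w=\max\{\varepsilon,\min\{w_1,w_2\}\}$ and the smallest $D$ allowed by (3). By (5),
$$D\lesssim\Lambda\max\{\varepsilon^{\alpha_*},K,n^{-1/2},H\},\qquad\varepsilon^aw^{-q}\le\max\{\varepsilon^{\alpha_*},K\}.$$
So Lemma 2 gives
$$\mathcal R\lesssim\Lambda^{1+\beta}\big(\Psi_1+\Psi_2+\Psi_4+\varepsilon\max\{\varepsilon^{\alpha_*},K\}\big).$$

Alternatively, take $w=\varepsilon$ and the smallest $D\ge2LW^b$ allowed by (3). This gives the same bound with the last term replaced by $\varepsilon^{1+b}$. The smaller of the two last terms is at most $\Psi_3+\Psi_5$. ∎

### B.3 Common setup for the lower bounds

**Marginals.** Divide $[0,1]^d$ into $N^d$ cells of side $h=1/N$, and let $v=h^d$. Shrink each cell by a factor two about its center to obtain a *tile*. Divide each tile into $N'^d$ equal subcubes, and shrink these in the same way to obtain *chips*. Let $\mu=P_X=Q_X$ be uniform on the union of the chips. Each tile has mass $v$. We take $N'=1$ unless stated otherwise.

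This is a product measure. In each coordinate, an interval of radius $r\le1$ about a support point has mass at most $8r$, since the density is at most $4$. It has mass at least $r/2$, as one sees by counting whole cells, whole subcubes, or part of one chip, according to the size of $r$. So the marginal condition holds with $A=8^d$.

We usually define functions on the cell centers and extend them to be constant on tiles. Points in different tiles are at least half as far apart as the centers of those tiles, so the extension at most doubles a Hölder constant.

**Templates.** A *template* is a pair $(F,G)$ of bounded functions such that $F$ is $bd$-Hölder, $G$ is $ad$-Hölder, and $\mu(|G|<t)\lesssim t^\beta$. All the constants involved must depend only on $(d,a,b,\beta)$.

Given a template, set $g_P=\kappa\zeta F$ and $g_Q=\zeta G$. The constant $\zeta$ is small enough that both Hölder constants are at most $1$, and $|g_P|,|g_Q|,\kappa\zeta\le\frac12$. For $C_\beta$ as in Section 3.1, the resulting pair lies in $\mathcal H(\varepsilon)$ whenever $\mu(FG<G^2)\le\varepsilon$.

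Each template has a *core*, which is a cube of cells with total mass $V$. Let $\rho(z)$ be the distance from a center $z$ to the centers of the core. Since $\mu(\rho\le y)\lesssim V+y^d$,
$$|G|\ge\rho^{ed}\ \text{ and }\ e\beta\le1\quad\Longrightarrow\quad\mu(|G|<t)\lesssim V+t^\beta.\tag{7}$$

**Testing.** Given the query, the features and the random seeds, the retrieved indices are fixed and their labels are independent. Two labels with means $y,y'\in[-\frac12,\frac12]$ have KL divergence at most $2(y-y')^2$. By the inequalities of Pinsker and Jensen, an average divergence of at most $\frac18$ gives an average total variation of at most $\frac14$.

### B.4 Island constructions: the terms $\Psi_3$ and $\Psi_5$

Take $N=\lceil\varepsilon^{-1/d}\rceil$, so that $2^{-d}\varepsilon\le v\le\varepsilon$, and let $\delta=v^a$.

**Step 1: One island.** Let the core be one cell. Take $F\equiv1$, and let $G=\pm\delta$ on the core and $G=\rho^{ad}$ elsewhere. Both choices are templates, by (7) together with $|G|\ge\delta$ and $v\le\delta^\beta$. They have the same source, and their drift is confined to the core. Hence
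$$\mathcal R\ge\zeta\delta v/2\gtrsim\varepsilon^{1+a}.$$
For $b\ge a$ this covers both $\Psi_3$ and $\Psi_5$. It also covers $\varepsilon$ bounded away from zero. From now on, $b<a$ and $\varepsilon$ is small.

**Step 2: Many islands.** We will show that, for every $w\in[\varepsilon,\varepsilon^{b/a}]$,
$$\mathcal R\gtrsim\varepsilon\min\Big\{\varepsilon^b,\ \max\big\{w^a,\sqrt{w/(\varepsilon n)}\big\},\ \varepsilon^aw^{-q}\Big\}.\tag{8}$$

A *block* is a cube with $k=\lceil w^{1/d}/h\rceil$ cells per side, so it has $k^d\asymp w/\varepsilon$ cells. The core has $\max\{2,\lfloor w^{-q/d}/2\rfloor\}$ blocks per side, and fits in the unit cube because $w$ is small. It contains $M\asymp w^{-q}$ blocks and has mass $V\asymp w^{a\beta}$.

Let $\omega=(kh)^{ad}\in[w^a,2w^a]$. Fix $D\in[\omega,2\varepsilon^b]$, and put $T=2D+\rho^{ad}$. Let $I$ contain one center from each block, and call the corresponding tiles *islands*. For nonempty $S\subseteq I$, define
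$$F_S=\begin{cases}-\delta&\text{on }S,\\T&\text{elsewhere,}\end{cases}\qquad G_S=\begin{cases}-\delta&\text{on }S,\\\operatorname{dist}(\cdot,S)^{ad}&\text{elsewhere.}\end{cases}$$

The functions $T$ and $G_S$ are $ad$-Hölder, since $\delta=h^{ad}$. The function $F_S$ is $bd$-Hölder, since it differs from $T$ by at most $2D+\delta\lesssim h^{bd}$.

For the margin condition, note that $T\ge\omega$ and $V\lesssim\omega^\beta$. So (7) handles $T$ for all $t$, and handles $G_S$ for $t>\omega$. The set $\{|G_S|<t\}$ is empty for $t\le\delta$. For $\delta<t\le\omega$,
$$\mu(|G_S|<t)\lesssim Mt^{1/a}\asymp(t/w^a)^{q/a}\,t^\beta\lesssim t^\beta.$$

We have $G_I\le\rho^{ad}+\omega\le T$, so the template $(F_I,G_I)$ has no drift. Under this template, let $\pi$ be the probability that the scheme returns $-1$ for a query drawn uniformly from the islands. When $I$ is random, we average over $I$ as well. Then the worst-case risk of the scheme is at least
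$$\zeta\delta Mv(1-\pi)\asymp\varepsilon^{1+a}w^{-q}(1-\pi).\tag{9}$$

**Step 3: An alternative with the same source.** Take $D=\omega$, and place the islands at the same position in every block. For $j\in I$, consider $(F_I,G_{I\setminus\{j\}})$.

Every block has a neighboring block, so $G_{I\setminus\{j\}}\le\rho^{ad}+2\omega=T$. The drift region is therefore island $j$, on which $G_{I\setminus\{j\}}=\omega$. The source is unchanged, so the risk averaged over $j$ is at least $\zeta\omega v\pi$. Together with (9), this gives
$$\mathcal R\gtrsim\varepsilon\min\{w^a,\ \varepsilon^aw^{-q}\},\tag{10}$$
even if $P$ is known.

**Step 4: An alternative with nearly the same context.** Take $D=c\min\{\varepsilon^b,\sqrt{w/(\varepsilon n)}\}$ with $c$ small. If $D<\omega$, then (10) already implies (8). Otherwise, choose the island of each block uniformly and independently. For $j\in I$, consider $(F_{\{j\}},T)$, whose drift region is island $j$.

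Condition on the position of island $j$, a query in it, the corpus features and the random seeds. The retrieved points are then fixed, and the other islands are still uniform in their blocks. The sources $F_I$ and $F_{\{j\}}$ differ only on those other islands, and there by at most $3D$. Each retrieved point lies in one of them with probability at most $k^{-d}$.

The average divergence between the two contexts is thus $O(nD^2\varepsilon/w)$, which is at most $\frac18$ for small $c$. So the alternatives have average risk at least $\zeta Dv(\pi-\frac14)$. We use this if $\pi\ge\frac12$, and (9) otherwise. This proves (8).

**Step 5: Choice of $w$.** Taking $w=\min\{w_1,\varepsilon^{b/a}\}$ in (10) gives $\mathcal R\gtrsim\varepsilon^{1+\gamma}$, by (5). This completes the proof of Theorem 1.

If $w_2\ge\varepsilon$, taking $w=\min\{w_2,\varepsilon^{b/a}\}$ in (8) gives $\mathcal R\gtrsim\Psi_5$. If $w_2<\varepsilon$, then (5) gives $\varepsilon^a\le K\le n^{-1/2}$. In that case $\varepsilon\le n^{-\beta/2}$, so $\Psi_5\le\Psi_1$, and $\Psi_1$ is treated next. ∎

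### B.5 Sampling constructions: the terms $\Psi_1$, $\Psi_2$ and $\Psi_4$

Let $\delta=v^{\bar\alpha}$. By the choice of $N$, we can place $\delta$ within a factor two below any prescribed value in $(0,1]$. The core has $\lfloor N\delta^{\beta/d}\rfloor\ge1$ cells per side, so $2^{-d}\delta^\beta\le V\le\delta^\beta$.

Given signs $\sigma_j$, let $G_\sigma=\sigma_j\delta$ on the $j$-th tile of the core, and $G_\sigma=\rho^{\bar\alpha d}$ elsewhere. This function is $\bar\alpha d$-Hölder. It satisfies the margin condition by (7) and $|G_\sigma|\ge\delta$.

**Step 1: No drift.** This is the usual hypercube argument (Audibert and Tsybakov, 2007). Use the templates $(G_\sigma,G_\sigma)$ with independent uniform signs. For any query, flipping one sign changes the law of the context by an average divergence $O(\delta^2\min\{n,mv\})$.

Take $\delta$ to be a small constant multiple of $\max\{n^{-1/2},m^{-\bar\alpha/(2\bar\alpha+1)}\}$. The divergence is then at most $\frac18$, so each query in the core is misclassified with probability at least $\frac38$. Thus $\mathcal R\gtrsim\delta V\gtrsim\Psi_1+\Psi_2$.

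If $b\ge a$, then $\Psi_4\le\Psi_2$. If $H\le n^{-1/2}$, then $\Psi_4\le\Psi_1$. It remains to treat $b<a$ and $H>n^{-1/2}$, in which case $\log m\lesssim\log n$.

**Step 2: Scales.** Let $k=\lceil\log_2m\rceil+d$ and $H'=H/(4k^2)$. Choose $\delta$ within a factor two below
$$\min\{\varepsilon H'/8,\ H'^{\,1+\beta}\}^{1/(1+\beta)}.$$
Then $\delta^{1+\beta}\gtrsim(\log n)^{-2(1+\beta)}\Psi_4$, so it suffices to prove $\mathcal R\gtrsim\delta^{1+\beta}$.

Let $u_0=m^{-1/(2b+1)}$. If $v<u_0$, then $\delta^{1+\beta}\le\Psi_2$ and Step 1 applies. Otherwise, choose $N'$ so that each chip has mass $u\in[2^{-d}u_0,u_0]$. Then $H\asymp u^b$ and $muH^2\le1$.

**Step 3: Cancelling the odd moments.** Let $l_j$, $|j|\le k$, be the Lagrange basis for the nodes $-k,\dots,k$, and let $y=k\delta/H\le\frac12$. For $j\ne0$,
$$|l_j(y)|=\frac{y\prod_{i=1}^k(i^2-y^2)}{|y-j|\,(k+j)!\,(k-j)!}\le2y.$$
Define a random variable $\xi\in[-H,H]$ by normalizing the following weights: weight $1$ at $\delta$, and weight $|l_j(y)|$ at $-\operatorname{sign}(l_j(y))\,jH/k$ for each $j\ne0$.

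Interpolation gives $\delta^i=\sum_{j\ne0}l_j(y)(jH/k)^i$ for $1\le i\le2k$. Hence $\mathbb E\xi^i=0$ for every odd $i<2k$. Also,
$$\mathbb P(\xi\ne\delta)\le4ky=\delta/H'.$$

**Step 4: The prior.** Draw one uniform sign $\sigma$, and let $G=G_\sigma$ with all $\sigma_j=\sigma$. On each chip of the core, let $F$ be $\sigma$ times an independent copy of $\xi$. Elsewhere let $F=G=\rho^{ad}$.

Distinct chips are at least $u^{1/d}/4$ apart and $H\lesssim u^b$, so $F$ is $bd$-Hölder. Drift occurs only on chips with $\xi\ne\delta$. Its expected mass is at most $V\delta/H'\le\varepsilon/8$. By Markov's inequality, the pair lies in $\mathcal H(\varepsilon)$ with probability at least $\frac78$.

**Step 5: The corpus does not reveal $\sigma$.** Condition on the features, and consider a core chip that contains $s$ points. Relative to the uniform law on $\{-1,1\}^s$, its labels have density
$$\sum_{S\subseteq\{1,\dots,s\}}\mathbb E(\sigma\kappa\zeta\xi)^{|S|}\prod_{i\in S}y_i.$$
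Only the terms with $|S|>2k$ depend on $\sigma$. By Parseval's identity, the total variation between the two signs is at most
$$\Big(\sum_{i>2k}\binom si(H/2)^{2i}\Big)^{1/2}.$$
Since $\mathbb E\binom si\le(mu)^i$ and $muH^2\le1$, its expectation is at most $4^{-k}$.

There are at most $2^dm$ chips, and they are independent given $\sigma$ and the features. So the total variation for the whole corpus is at most $2^dm4^{-k}\le\frac12$. Each query in the core is therefore misclassified with probability at least $\frac14$, and the average loss on the core is at least $\zeta\delta V/4$.

The loss on the core never exceeds $\zeta\delta V$, so pairs outside $\mathcal H(\varepsilon)$ account for at most $\zeta\delta V/8$ of this average. Hence $\mathcal R\ge\zeta\delta V/8\gtrsim\delta^{1+\beta}$. This completes the proof of Theorem 2. ∎

### B.6 Proof of Proposition 1 (limits of standard ICR)

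If $b\ge a$, or if $\varepsilon$ is bounded away from zero, both parts follow from Theorem 1. So assume that $b<a$ and $\varepsilon$ is small, and take $N=\lceil\varepsilon^{-1/d}\rceil$ and $N'=1$.

**Part 1.** Let the core be one cell, and put $T=v^b+\rho^{ad}$. For $\sigma=\pm1$, let $G=\sigma T$. Let $F=0$ on the core and $F=\sigma T$ elsewhere. These are templates, by (7) together with $T\ge v^b$ and $v\le v^{b\beta}$. Their drift has mass $v\le\varepsilon$.

Since $mv\ge8n$, Chebyshev's inequality shows that the core chip contains at least $n$ corpus points with probability at least $\frac12$. This chip has diameter $h/4$ and is at least $h/2$ away from every other chip. On that event, the $n$ nearest neighbors of a query in the core all lie in the core, so the context does not depend on $\sigma$. The average risk is therefore at least $\zeta v^{1+b}/4\gtrsim\varepsilon^{1+b}$.

**Part 2.** Use Step 3 of Appendix B.4 with $w=\varepsilon^{b/a}$. The pair given by $(F_I,G_I)$ lies in $\mathcal H(0)$, and its risk is at least (9). Consistency therefore forces $\pi\to1$. The alternatives have average risk at least $\zeta\omega v\pi$, whose limit is of order $\varepsilon^{1+b}$. ∎
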